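# Quantile-Based Policy Optimization without Concavity or Timescale Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile-Based Policy Optimization (QPO) maximizes a quantile of the cumulative reward by coupling a quantile recursion with a policy gradient recursion. Jiang, Hu, and Peng (2023) proved its convergence when the objective is strictly concave and the policy step-size is negligible relative to the quantile step-size. We remove both requirements without changing the algorithm. For any two Robbins–Monro step-size sequences, QPO converges almost surely to the stationary set, provided the critical values of the objective contain no interval. We verify this proviso for policy networks with analytic activations. Under a Polyak–Łojasiewicz inequality, the mean-squared error is at most of the order of the larger step-size, whichever recursion is faster. This improves their rate from $k^{-2/3}$ to the optimal $k^{-1}$. For tabular policies we verify the inequality and obtain global optimality with logarithmic regret.

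## 1. Introduction

Reinforcement learning (RL) usually ranks policies by their expected cumulative reward. In investment, inventory control and service operations, a manager may care more about the level reached with high probability, which is a quantile. Quantiles are harder to optimize than means, because the gradient depends on the unknown quantile itself.

The QPO algorithm of Jiang, Hu, and Peng (2023), hereafter JHP, updates a quantile estimate with step-size $\beta_k$ and a policy parameter with step-size $\gamma_k$. Their main result, Theorem 2, gives almost sure convergence when $\gamma_k=o(\beta_k)$ and the objective is strictly concave. (They write "convex", but their maximization problem and Hessian condition call for concavity.) Under strong concavity and with an interior maximizer, their Theorem 5 bounds the mean-squared error by $O(\gamma_k+\beta_k+\gamma_k^2/\beta_k^2)$. This bound is never better than $k^{-2/3}$.

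Both requirements are restrictive. Shifting all output biases of a softmax network leaves the policy unchanged, so strict concavity fails for such networks. Timescale separation slows down the policy update, which is the one of interest.

Our contributions concern the unmodified algorithm.

- We prove strong convergence without concavity and with **no relation between the two step-sizes**. Their ratio may vanish, diverge or oscillate (Theorem 1). The result covers analytic policy networks (Proposition 1).
- We prove rates for both orderings of the step-sizes. Theorem 2 bounds a stationarity error for analytic networks. Theorem 3 gives mean-squared error $O(\beta_k+\gamma_k)$ under a Polyak–Łojasiewicz (PL) inequality, allowing nonunique and boundary maximizers.
- For tabular policies, we derive the PL inequality from the structure of the decision process (Theorem 4). With small perturbations of its inputs, QPO then finds an exactly optimal policy in every finite problem with deterministic rewards (Corollary 1).

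Section 2 reviews related work, and Section 3 formulates the problem. Section 4 presents the convergence and rate results. Section 5 treats tabular policies, and Section 6 concludes. Proofs are in the appendices.

## 2. Related Work

### 2.1. Quantile Optimization

Multi-timescale stochastic approximation (SA) for quantiles was developed by Hu et al. (2022), and for black-box models by Hu, Song, and Fu (2023). For distortion risk measures, Jiang et al. (2025) obtain mean-squared rates $k^{-4/7}$ and $k^{-2/3}$, and Cao et al. (2026) approach $k^{-1/2}$ with finite differences. These two rate analyses assume uniform curvature of the objective.

### 2.2. Coupled Stochastic Approximation

The classical theory assumes separated timescales (Borkar 1997). Under strong monotonicity or contraction, the $k^{-2/3}$ bound of Doan (2020) has since been improved to $k^{-1}$. Shen and Chen (2022) assume a smooth equilibrium map, and also treat unconstrained nonconcave objectives. Han et al. (2024) assume local linearity, Doan (2024) adds averaging steps, and Chandak (2025) needs none of these devices. Sarkar and Aggarwal (2026) study the limits imposed by nonlinearity, and Singh et al. (2026) treat projections and Markov noise. Reversed timescales are used for other algorithms by Gilbert and Weng (2016) and Bhatnagar et al. (2022).

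The order $k^{-1}$ is thus known for strongly monotone systems with a suitably small step-size ratio. General theorems of this kind cannot dispense with the ratio condition. The system $\dot q=b(\theta-q)$, $\dot\theta=c(\theta-2q)$ has strongly stable fast and reduced dynamics, yet it is unstable for $c>b$. Our results hold for every ratio because they use a sign property specific to quantiles.

We borrow the Moreau envelope treatment of projections from Davis and Drusvyatskiy (2019). The condition on critical values is familiar from Benaïm (1999). Weighted sums of errors appear in Doan (2020) and Chandak (2025), and a related small-gain argument appears in Olshevsky and Gharesifard (2022).

### 2.3. Global Optimality in RL

For mean objectives, stationary points of tabular policy classes are globally optimal under sufficient exploration (Agarwal et al. 2021, Bhandari and Russo 2024). For quantiles, Hau et al. (2024) develop Q-learning. Xia and Pan (2025) develop policy iteration through threshold-probability problems, and point to local optima as a weakness of policy gradient methods. Section 5 combines the threshold viewpoint with the mean-based argument.

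## 3. Problem Formulation & Preliminaries

### 3.1. Markov Decision Process

Consider a Markov decision process (MDP) with state space $\mathcal S$, action space $\mathcal A$ and finite horizon $T$. Policies $\pi(a|s;\theta)$ are indexed by a compact convex set $\Theta\subset\mathbb R^m$. An episode produces a trajectory $\tau=(s_0,a_0,\dots,s_T)$ and a cumulative reward $R$. The initial law, the transitions and the law of $R$ given $\tau$ do not depend on $\theta$.

Let $F(r;\theta)=P_\theta(R\le r)$ and $G(r,\theta)=\nabla_\theta F(r;\theta)$. The likelihood-ratio identity reads
$$G(r,\theta)=E_\theta\Big[\mathbf 1\{R\le r\}\sum_{t<T}\nabla_\theta\log\pi(a_t|s_t;\theta)\Big].\tag{1}$$

### 3.2. Quantile Criterion and Stationarity

Fix $\alpha\in(0,1)$. We maximize $Q(\theta)=\inf\{r:F(r;\theta)\ge\alpha\}$, and denote the optimal value by $q^*$ and the set of maximizers by $\Theta^*$. Under the assumptions of Section 4.2, $Q$ is continuously differentiable, with
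$$\nabla Q(\theta)=-G(Q(\theta),\theta)/f(Q(\theta);\theta),\tag{2}$$
where $f$ is the density of $R$. With $N(\theta)$ the normal cone of $\Theta$, the steepest feasible slope is
$$\chi(\theta)=\operatorname{dist}(\nabla Q(\theta),N(\theta))=\sup_{y\in\Theta\setminus\{\theta\}}\frac{\langle\nabla Q(\theta),y-\theta\rangle^+}{\|y-\theta\|}.$$
The second form shows that $\chi$ is lower semicontinuous. Hence the stationary set $\Theta_0=\{\chi=0\}$ and the set of critical values $\mathcal C=Q(\Theta_0)$ are compact.

## 4. Quantile-Based Policy Optimization with Arbitrary Timescales

### 4.1. The On-Policy Algorithm

QPO starts from deterministic $q_1\in\mathbb R$ and $\theta_1\in\Theta$. At iteration $k$ it simulates one episode under $\theta_k$ and sets
$$q_{k+1}=q_k+\beta_k(\alpha-\mathbf 1\{R_k\le q_k\}),\qquad \theta_{k+1}=\varphi(\theta_k+\gamma_kD_k).\tag{3}$$
Here $\varphi$ is the Euclidean projection onto $\Theta$, and
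$$D_k=-\mathbf 1\{R_k\le q_k\}\sum_{t<T}\nabla_\theta\log\pi(a^k_t|s^k_t;\theta_k).$$
Let $\mathcal F_k$ be the history before episode $k$. Put $u_k=F(q_k;\theta_k)-\alpha$ and $\xi_k=F(q_k;\theta_k)-\mathbf 1\{R_k\le q_k\}$. Then
$$q_{k+1}=q_k-\beta_ku_k+\beta_k\xi_k,\qquad E[\xi_k|\mathcal F_k]=0,\qquad E[D_k|\mathcal F_k]=-G(q_k,\theta_k).\tag{4}$$

As motivation, ignore the noise and the projection. Along $\dot q=b(\alpha-F)$, $\dot\theta=-cG$, we have
$$\tfrac{d}{dt}F(q;\theta)=-bf\cdot(F-\alpha)-c\|G\|^2.$$
For all positive speeds $b$ and $c$, the region $F\le\alpha$ is therefore invariant, and $q$ is nondecreasing there. This suggests that $q_k$ need only be an approximate lower bound for $Q(\theta_k)$, rather than track it.

### 4.2. Strong Convergence of QPO

**Assumption 1.** For each $\theta$, the density $f(\cdot;\theta)$ is continuous and $f(Q(\theta);\theta)>0$.

**Assumption 2.** For some $L>0$, $\|G(r,\theta)-G(r',\theta')\|\le L(|r-r'|+\|\theta-\theta'\|)$.

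**Assumption 3.** For some $B>0$, $T\sup_{a,s,\theta}\|\nabla_\theta\log\pi(a|s;\theta)\|\le B$.

**Assumption 4.** The step-sizes are positive and deterministic, with $\sum\beta_k=\sum\gamma_k=\infty$ and $\sum(\beta_k^2+\gamma_k^2)<\infty$.

JHP use all of these conditions. Positivity of the density enters their analysis through (2).

Assumption 3 gives $f(r;\theta)\le e^{B\|\theta-\theta'\|}f(r;\theta')$, so $f$ is jointly continuous. Let $I=[\min Q-2,\max Q+2]$ and $f_+=\max_{I\times\Theta}f$. By compactness, there are $f_->0$ and $d_0\in(0,1]$ such that $f(r;\theta)\ge f_-$ whenever $|r-Q(\theta)|\le d_0$. Thus $u_k$ has the sign of $q_k-Q(\theta_k)$, and
$$|u_k|\ge f_-\min\{|q_k-Q(\theta_k)|,d_0\}.\tag{5}$$
Moreover, $Q$ is Lipschitz with constant $\ell=B/f_-$.

Write $\sigma_k=\beta_k+\gamma_k$. The letters $C,c$ denote positive deterministic constants that may change between occurrences. We use two terms throughout.

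- A sequence $\varepsilon_k$ is *negligible* if it is the sum of a martingale difference bounded by $C\sigma_k$ and a term bounded by $C\sigma_k^2$. The symbol $\varepsilon_k$ denotes such a sequence, possibly a different one in each formula.
- Events $E_k$ hold *ultimately* if, with probability one (w.p.1), they hold for all large $k$. For the polynomial step-sizes of Assumption 5 below, we require in addition that $P(E_k\text{ fails for some }k\ge n)\le Ce^{-n^c}$.

The first lemma is the stochastic form of the invariance property.

**Lemma 1.** *If Assumptions 1–4 hold, then for every $\nu>0$, ultimately $q_k\in I$, $u_k\le\nu$ and $q_k\le Q(\theta_k)+\nu$.*

For $0<\rho\le\rho_0:=\min\{f_-/(2L),d_0/(2\ell^2)\}$, define
$$Q_\rho(\theta)=\max_{y\in\Theta}\Big\{Q(y)-\frac{\|y-\theta\|^2}{2\rho}\Big\}.$$
Let $y_k$ be a measurably chosen maximizer for $\theta=\theta_k$, and put $\Gamma_k=(Q(y_k)-Q(\theta_k))/\rho$. Note that $Q(\theta_k)\le Q_\rho(\theta_k)\le Q(y_k)$.

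**Lemma 2.** *If Assumptions 1–4 hold, then*
$$\chi(y_k)^2\le\|y_k-\theta_k\|^2/\rho^2\le2\Gamma_k\le4\ell^2,\tag{6}$$
$$Q_\rho(\theta_{k+1})\ge Q_\rho(\theta_k)+\gamma_km_k+\varepsilon_k,\qquad m_k:=\frac{f_-}{4}\Gamma_k-\frac{2L^2}{f_-}(q_k-Q(y_k))^2,\tag{7}$$
*where $E\varepsilon_k=-B^2\gamma_k^2/(2\rho)$.*

The next lemma constructs a smoothed version of $\min\{Q(\theta),q+\delta\}$. Neither recursion decreases it to first order in expectation, which is why the step-size ratio does not matter.

**Lemma 3.** *Let Assumptions 1–4 hold, and let $J$ be a compact interval disjoint from $\mathcal C$. For every sufficiently small $\delta>0$, there is a process $W_k$ with $|W_{k+1}-W_k|\le C\sigma_k$ and the following properties. If $q_k\le Q(\theta_k)+\delta$, then $|W_k-q_k|\le2\delta$. If in addition $q_k\in J$, then*
$$W_{k+1}\ge W_k+c\min\{\beta_k,\gamma_k\}+\varepsilon_k.$$

**Theorem 1.** *If Assumptions 1–4 hold, then w.p.1 the sequence $\{q_k\}$ is bounded and all its limit points lie in $\mathcal C$. If $\mathcal C$ has empty interior, then w.p.1 there is $q_\infty\in\mathcal C$ such that*
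$$q_k\to q_\infty,\qquad Q(\theta_k)\to q_\infty,\qquad\operatorname{dist}(\theta_k,\Theta_0)\to0.$$

For concave $Q$ we have $\Theta_0=\Theta^*$ and $\mathcal C=\{q^*\}$. Theorem 2 of JHP is therefore the special case of strictly concave $Q$ and $\gamma_k=o(\beta_k)$.

To cover neural networks, consider the following property:

**(Ł)** For each $\bar r\in\mathcal C$ and $\nu>0$, there is $d>0$ such that $|Q(\theta)-\bar r|\le d$ implies $|Q(\theta)-\bar r|\le\nu\chi(\theta)$.

Under (Ł) every critical value is isolated, so $\mathcal C$ is finite.

**Proposition 1.** *Let Assumptions 1–3 hold. Suppose $\Theta$ is semialgebraic, $\mathcal A$ is finite, $\mathcal S\subset\mathbb R^n$ is compact, and $\pi(a|s;\theta)$ is positive and real analytic in $(s,\theta)$ near $\mathcal S\times\Theta$. Then (Ł) holds.*

This includes softmax networks of any depth with tanh, sigmoid, softplus or GELU activations and weights in a box or ball. The reward density need not be differentiable, so $Q$ itself need not be analytic.

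### 4.3. Rate of Convergence

**Assumption 5.** $\beta_k=\beta_1k^{-\beta}$ and $\gamma_k=\gamma_1k^{-\gamma}$, where $\beta_1,\gamma_1>0$ and $\beta,\gamma\in(1/2,1]$.

The exponents may be in either order. Since $\chi$ can jump at the boundary of $\Theta$, we measure stationarity at the nearby point $y_k$, following Davis and Drusvyatskiy (2019).

**Theorem 2.** *Let Assumptions 1–5 and (Ł) hold, with $\beta_1\ge2/f_-$ if $\beta=1$. For every sufficiently small $\rho$, the errors*
$$\mathcal E_k=\|y_k-\theta_k\|^2+\chi(y_k)^2+(q_k-q_\infty)^2$$
*satisfy $\sum_k\gamma_k\mathcal E_k<\infty$ w.p.1. In particular, if $\gamma<1$, then $\min_{k\le K}\mathcal E_k=o(K^{\gamma-1})$ w.p.1.*

For mean-squared errors we use the PL inequality.

**Assumption 6.** For some $\mu>0$, $2\mu(q^*-Q(\theta))\le\chi(\theta)^2$ on $\Theta$.

Strong concavity with modulus $\mu$ implies Assumption 6. Put $c_1=f_-/(8\rho_0+8/\mu)$.

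**Theorem 3.** *Let Assumptions 1–6 hold. For every $\nu>0$,*
$$P\Big(\sup_{k\ge n}\big[|q_k-q^*|+q^*-Q(\theta_k)\big]>\nu\Big)\le Ce^{-n^c}.\tag{8}$$
*Suppose also that $\beta_1\ge16/f_-$ if $\beta=1$, and that $\gamma_1\ge16/c_1$ if $\gamma=1$. Then*
$$E\big[\operatorname{dist}(\theta_k,\Theta^*)^2+(q_k-q^*)^2\big]=O(\beta_k+\gamma_k),\tag{9}$$
$$\sum_{k\le K}E[q^*-Q(\theta_k)]=O\Big(\sum_{k\le K}(\beta_k+\gamma_k)\Big).\tag{10}$$
*For $\beta=\gamma=1$, these bounds are $O(1/k)$ and $O(\log K)$, with no restriction on $\gamma_1/\beta_1$.*

Since $Q$ is Lipschitz, (9) removes the term $\gamma_k^2/\beta_k^2$ from both Theorem 4 and Theorem 5 of JHP. No method improves the order $1/k$ in (9) uniformly over instances. Indeed, with one policy and Gaussian rewards, estimating $q^*$ amounts to estimating a normal mean.

## 5. Global Optimality for Tabular Policies

### 5.1. Continuous Rewards

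**Assumption 7.** The sets $\mathcal S$ and $\mathcal A$ are finite. Every state is reachable and determines the current time. Given $\tau$, the law of $R$ depends only on $s_T$ and has a bounded, continuous, positive density. The policy is $\pi(a|s;\theta)=\theta_{s,a}$. For a fixed $p\in(0,1/|\mathcal A|)$, the set $\Theta$ consists of all such policies with $\theta_{s,a}\ge p$.

For example, suppose rewards are deterministic up to i.i.d. Gaussian noise. The assumption can then be arranged by adding time and the accumulated noiseless reward to the state.

The objective need not be concave. Take one step, $\alpha=1/2$, and two actions with rewards $\mathcal N(0,1)$ and $\mathcal N(M,1)$. View $Q$ as a function of the probability of the second action. As $M\to\infty$, the values $Q(1/4)$ and $Q(1/3)$ stay bounded, while $Q(1/2)=M/2$.

**Theorem 4.** *Assumption 7 implies Assumptions 1–3 and 6. Moreover, $q^*$ is the largest $\alpha$-quantile among all policies that depend on the state-action history and give each action probability at least $p$. Hence $Q(\theta_k)\to q^*$ w.p.1 under Assumption 4, and (8)–(10) hold for the step-sizes of Theorem 3.*

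### 5.2. Discrete Rewards

Now take any finite MDP with deterministic rewards, and add time and accumulated discounted reward to the state. The return takes finitely many values, so its quantile is piecewise constant in $\theta$. Let $\Delta>0$ be a lower bound on the gaps between these values. Let $q^\circ$ be the largest $\alpha$-quantile among all history-dependent policies, with no restriction on action probabilities.

**Corollary 1.** *There is $\delta_0>0$, depending on the MDP and $\alpha$, such that the following holds for $0<\delta<\delta_0$. Run tabular QPO at level $\alpha-\delta$, with $0<p\le\delta/(T|\mathcal A|)$, on the return $R+Z$. Here $Z$ is independent, centered, nondegenerate Gaussian noise with $P(Z\ge\Delta/4)\le\delta$. Under Assumption 4, w.p.1 the $\alpha$-quantile of $R$ under $\theta_k$ equals $q^\circ$ for all large $k$. Under Assumption 5, the expected number of suboptimal iterates is finite.*

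## 6. Conclusions

QPO converges without timescale separation, reaches stationarity for analytic networks, and is globally optimal for tabular policies. Several questions remain. We have not shown that the condition on $\mathcal C$ is necessary, and we have not excluded saddle points for general networks. The constants depend on the instance and need not be polynomial in its size. The off-policy variant QPPO of JHP is not covered.

## Appendix A. Supplements for Section 4

### A.1. Proofs for Strong Convergence

A negligible series converges w.p.1 by the martingale convergence theorem. Under Assumption 5, $\sum_{k\ge n}\sigma_k^2$ decays polynomially in $n$. The maximal Azuma–Hoeffding inequality then supplies the tail estimate needed to conclude that, for every $\nu>0$,
$$\text{ultimately}\quad\sup_{j\ge k}\Big|\sum_{i=k}^j\varepsilon_i\Big|\le\nu.\tag{11}$$

**Lemma 4.** *Let $a_k>0$ be deterministic, with $A_k=\sum_{j<k}a_j\to\infty$. Under Assumption 5, suppose $a_k$ is a multiple of a power of $k$. Suppose that, for a constant $h$, ultimately*
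$$z_k\le C(1+A_k),\qquad z_{k+1}\le z_k+C\sigma_k,\qquad z_k>h\ \Rightarrow\ z_{k+1}\le z_k-a_k+\varepsilon_k.$$
*Then for every $\nu>0$, ultimately $z_k\le h+\nu$.*

*Proof.* Suppose that the three conditions, the bound $C\sigma_k\le\nu/2$, and (11) with $\nu/2$ hold for all $k\ge n$. Considering the last index in $[n,K]$ at which $z_k\le h$, if there is one, gives
$$z_K\le\max\{h+\nu,\ C(1+A_n)+\nu-(A_K-A_n)\}.$$
The second term tends to $-\infty$, which proves the almost sure claim.

Under Assumption 5, $A_k$ grows like a positive power of $k$ or like $\log k$. So there is an integer $M$ such that the second term is at most $h$ for all large $n$ and all $K\ge n^M$. Failure after time $n^M$ therefore has probability at most $Ce^{-n^c}$, which gives the required bound with a smaller $c$. ∎

*Proof of Lemma 1.* If $q_k>\max Q+1$, then $u_k\ge f_-d_0$ by (5). Lemma 4 with $z_k=q_k$ and $a_k=f_-d_0\beta_k$ shows that ultimately $q_k\le\max I$. The lower bound is symmetric.

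For $\rho\le1/L$, define
$$x_k=\min_{y\in\Theta}\Big\{F(q_k;y)+\frac{\|y-\theta_k\|^2}{2\rho}\Big\}-\alpha,$$
and let $\hat y_k$ be a measurable minimizer. Since $\|G\|\le B$, we have $u_k-\rho B^2/2\le x_k\le u_k$. Use $\hat y_k$ as a candidate at time $k+1$. Because $\varphi$ is nonexpansive,
$$x_{k+1}-x_k\le F(q_{k+1};\hat y_k)-F(q_k;\hat y_k)-\frac{\gamma_k}{\rho}\langle\hat y_k-\theta_k,D_k\rangle+\frac{B^2\gamma_k^2}{2\rho}.$$
The term containing $D_k$ has nonpositive conditional mean, since
$$\langle\hat y_k-\theta_k,G(q_k,\theta_k)\rangle\le F(q_k;\hat y_k)-F(q_k;\theta_k)+\tfrac L2\|\hat y_k-\theta_k\|^2\le x_k-u_k\le0.$$
Expand the first difference in $q$, using (4) and uniform continuity of $f$ on compact sets. For a deterministic positive sequence $\omega_k\to0$, we obtain
$$x_{k+1}\le x_k-\beta_kf(q_k;\hat y_k)u_k+\omega_k\beta_k+\varepsilon_k\qquad\text{whenever }q_k\in I.\tag{12}$$
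Here the noise term $\beta_kf(q_k;\hat y_k)\xi_k$ is multiplied by $\mathbf 1\{q_k\in I\}$, which makes it negligible.

Fix $\nu>0$ and take $\rho B^2/2\le\nu$. Put $\kappa=\nu/|I|$ and $z_k=x_k+\kappa(q_k-\max I)$. For $q_k\in I$ we have $u_k-2\nu\le z_k\le u_k$ and $z_{k+1}\le z_k+C\sigma_k$. If also $z_k>\nu$, then $u_k>\nu$, and (4) and (12) give
$$z_{k+1}\le z_k-(\kappa\nu-\omega_k)\beta_k+\varepsilon_k.$$
Lemma 4 with $a_k=\kappa\nu\beta_k/2$ shows that ultimately $z_k\le2\nu$, and so $u_k\le4\nu$. Since $\nu$ is arbitrary, (5) completes the proof. ∎

*Proof of Lemma 2.* Let $v=(y_k-\theta_k)/\rho$. Optimality of $y_k$ gives $\nabla Q(y_k)-v\in N(y_k)$ and $\|v\|^2/2\le\Gamma_k$. Together with $\Gamma_k\le\ell\|v\|$, these imply (6).

Using $y_k$ as a candidate for $\theta_{k+1}$ yields
$$Q_\rho(\theta_{k+1})\ge Q_\rho(\theta_k)+\gamma_k\langle v,D_k\rangle-B^2\gamma_k^2/(2\rho).$$
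It remains to show that $-\langle v,G(q_k,\theta_k)\rangle\ge m_k$.

Put $r=Q(y_k)$. Then $F(r;y_k)=\alpha$ and $0\le r-Q(\theta_k)=\rho\Gamma_k\le d_0$. Consequently,
$$-\rho\langle v,G(r,\theta_k)\rangle\ge F(r;\theta_k)-\alpha-\tfrac L2\rho^2\|v\|^2\ge\rho(f_--L\rho)\Gamma_k\ge\rho f_-\Gamma_k/2.$$
Replacing $r$ by $q_k$ changes $\langle v,G\rangle$ by at most
$$L\|v\||q_k-r|\le\frac{f_-}{8}\|v\|^2+\frac{2L^2}{f_-}(q_k-r)^2.$$
Since $\|v\|^2\le2\Gamma_k$, (7) follows. ∎

For later use, (6) and the inequality $1/8-1/18\ge1/16$ show that, for any $\chi_0>0$,
$$\chi(y_k)\ge\chi_0\quad\text{and}\quad|q_k-Q(y_k)|\le\frac{f_-\chi_0}{6L}\qquad\Longrightarrow\qquad m_k\ge\frac{f_-\chi_0^2}{16}.\tag{13}$$

*Proof of Lemma 3.* By compactness and lower semicontinuity, there are $d,\chi_0>0$ such that $\chi(y)\ge\chi_0$ whenever $\operatorname{dist}(Q(y),J)\le d$. Take $3\delta\le\min\{d,d_0,f_-\chi_0/(6L)\}$, and choose $\rho\le\rho_0$ with $2\rho\ell^2\le\delta/2$. Then $Q(y_k)\le Q(\theta_k)+\delta/2$.

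Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{1,(2-t/\delta)^+\}$. Set
$$t_k=Q_\rho(\theta_k)-q_k,\qquad W_k=q_k+\psi(t_k),\qquad\lambda_k=\psi'(t_k)\in[0,1].$$
The function $Q_\rho$ is Lipschitz on $\Theta$, so the increments of $t_k$ and $W_k$ are bounded by $C\sigma_k$. Since $\psi'$ is Lipschitz, Taylor's formula, (4) and (7) give
$$W_{k+1}\ge W_k-(1-\lambda_k)\beta_ku_k+\lambda_k\gamma_km_k+\varepsilon_k.$$

Suppose $q_k\le Q(\theta_k)+\delta$. Then $t_k\ge-\delta$, so $|\psi(t_k)|\le2\delta$. Suppose also that $q_k\in J$.

- If $\lambda_k<1$, then $t_k>\delta$. Hence $Q(\theta_k)-q_k\ge\delta/2$, and (5) gives $-u_k\ge f_-\delta/2$.
- If $\lambda_k>0$, then $t_k<2\delta$. Hence $|q_k-Q(y_k)|\le3\delta$, and (13) gives $m_k\ge f_-\chi_0^2/16$.

The claim follows with $c=\min\{f_-\delta/2,f_-\chi_0^2/16\}$. ∎

*Proof of Theorem 1.* Restrict $\nu,\delta,\rho$ and the endpoints of $J$ to rationals. Then, on one event of probability one, Lemma 1 holds and all the negligible series above converge. Fix a path in this event. On it, $\{q_k\}$ is bounded.

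*Step 1: if $\liminf q_k<\limsup q_k$, the closed interval between them lies in $\mathcal C$.* Otherwise, since $\mathcal C$ is closed, the open interval contains a nondegenerate compact interval $J$ disjoint from $\mathcal C$. Take $\delta<|J|/8$ in Lemma 3.

Since $q_{k+1}-q_k\to0$, there are arbitrarily late indices $i<j$ with $q_i,\dots,q_j\in J$ and $q_i-q_j=|J|-o(1)$. Summing the inequality of Lemma 3 gives $W_j-W_i\ge-o(1)$. But $W_j-W_i\le-|J|+4\delta+o(1)$, a contradiction.

It remains to treat paths on which $q_k$ has a limit $q_\infty$. When $\mathcal C$ has empty interior, Step 1 shows that every path in our event is of this kind.

*Step 2: $Q(\theta_k)\to q_\infty$.* By (4), the series $\sum\beta_ku_k$ converges. Together with $\sum\beta_k=\infty$ and Lemma 1, this gives $\limsup u_k=0$.

Suppose $\liminf u_k<-3\nu<0$. Take an arbitrarily late $i$ with $u_i<-3\nu$, and let $j$ be the next index with $u_j\ge-\nu$. Then
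$$\nu\sum_{k=i}^{j-1}\beta_k\le\Big|\sum_{k=i}^{j-1}\beta_ku_k\Big|=o(1),$$
so (12) yields $x_j-x_i\le o(1)$. With $\rho B^2/2\le\nu$, however, $x_j-x_i\ge u_j-\nu-u_i\ge\nu$. This contradiction proves $u_k\to0$, and (5) gives the claim.

*Step 3: every limit point $\bar\theta$ of $\{\theta_k\}$ is stationary.* Otherwise there are $d,\chi_0>0$ such that $\chi\ge\chi_0$ within distance $3d$ of $\bar\theta$. Put $c_0=f_-\chi_0^2/16$, and choose $\rho\le\rho_0$ with
$$2\rho\ell\le d,\qquad4\rho\ell^2\le\min\{f_-\chi_0/(6L),\ c_0d/B\}.$$
Take an arbitrarily late $i$ with $\|\theta_i-\bar\theta\|\le d$. Let $j$ be the first index with $\sum_{k=i}^{j-1}\gamma_k\ge d/B$.

For $i\le k<j$ we have $\|\theta_k-\theta_i\|\le d$, hence $\|y_k-\bar\theta\|\le3d$. By Step 2 and (13), $m_k\ge c_0$ for these $k$. Summing (7) gives
$$Q_\rho(\theta_j)-Q_\rho(\theta_i)\ge c_0d/B-o(1).$$
By Step 2, the left side is at most $2\rho\ell^2+o(1)\le c_0d/(2B)+o(1)$, a contradiction. Thus $\operatorname{dist}(\theta_k,\Theta_0)\to0$ and $q_\infty\in\mathcal C$. ∎

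*Proof of Proposition 1.* Fix $\theta'\in\Theta$ and write
$$F(r;\theta)=E_{\theta'}\Big[\mathbf 1\{R\le r\}\prod_{t<T}\frac{\pi(a_t|s_t;\theta)}{\pi(a_t|s_t;\theta')}\Big].$$
By compactness, the integrands extend to uniformly bounded holomorphic functions on a common complex neighborhood of $\Theta$. Hence $F(r;\cdot)$ is analytic for each fixed $r$.

We use the following case of Bolte et al. (2007, Theorem 3.1). Let $\phi$ be analytic near the compact convex semialgebraic set $\Theta$, and suppose $-\nabla\phi(\bar\theta)\in N(\bar\theta)$. Then there is $\kappa\in[0,1)$ such that
$$|\phi(\theta)-\phi(\bar\theta)|^\kappa\le C\operatorname{dist}(-\nabla\phi(\theta),N(\theta))$$
for all $\theta\in\Theta$ near $\bar\theta$ with $\phi(\theta)\ne\phi(\bar\theta)$.

If (Ł) fails for $\bar r$ and $\nu$, there are points $\vartheta_n\to\bar\theta$ such that $h_n=|Q(\vartheta_n)-\bar r|\to0$ and $h_n>\nu\chi(\vartheta_n)$. Then $Q(\bar\theta)=\bar r$ and $\chi(\bar\theta)=0$. By (2), the inequality applies to $\phi=F(\bar r;\cdot)$. For large $n$, it gives
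$$(f_-h_n)^\kappa\le C\big(f_+\chi(\vartheta_n)+Lh_n\big)\le C(f_+/\nu+L)h_n.$$
This is impossible as $h_n\to0$. ∎

### A.2. Proofs for the Rate of Convergence

For $\bar r\in\mathcal C$, put $e_k=q_k-\bar r$ and $g_k=\bar r-Q(\theta_k)$. If $|e_k|+|g_k|\le d_0$, then $u_k=\tilde f_k(e_k+g_k)$ for some $\tilde f_k\in[f_-,f_+]$. Since $-2e(e+g)\le g^2-e^2$, in this case
$$e_{k+1}^2\le(1-f_-\beta_k)e_k^2+f_+\beta_kg_k^2+2\beta_ke_k\xi_k+\beta_k^2.\tag{14}$$
Put $C_1=4L^2/f_-$ and $\Lambda=4C_1/f_-$. We always have
$$m_k\ge f_-\Gamma_k/4-C_1e_k^2-C_1(Q(y_k)-\bar r)^2.\tag{15}$$

*Proof of Theorem 2.* Since $\mathcal C$ is finite, it suffices to work on the event $\{q_\infty=\bar r\}$ for a fixed $\bar r$. There (14) holds for all large $k$.

Let $w_k=\gamma_k/\beta_k$. For large $k$, $w_k-w_{k-1}\le w_k/k\le f_-\gamma_k/2$. Set $V_k=-Q_\rho(\theta_k)+\Lambda w_{k-1}e_k^2$. Combining (7), (14) and (15) gives, for large $k$,
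$$V_{k+1}\le V_k-\gamma_k\Big[\frac{f_-}{4}\Gamma_k+C_1e_k^2-C_1(Q(y_k)-\bar r)^2-\Lambda f_+g_k^2\Big]+\varepsilon_k.$$
The noise contributed by (14) is $\Lambda(2\gamma_ke_k\xi_k\mathbf 1\{q_k\in I\}+\beta_k\gamma_k)$, which is negligible.

Given $\nu>0$, take $d$ from (Ł) and choose $\rho$ with $2\rho\ell^2<d$. Then $|Q(y_k)-\bar r|\le d$ for large $k$, so (6) yields
$$(Q(y_k)-\bar r)^2\le2\nu^2\Gamma_k,\qquad g_k^2\le2(Q(y_k)-\bar r)^2+2\rho^2\Gamma_k^2\le4(\nu^2+\rho^2\ell^2)\Gamma_k.$$
Choose first $\nu$ and then $\rho$ small enough that the bracket is at least $f_-\Gamma_k/8+C_1e_k^2$. Since $V_k$ is bounded below, $\sum\gamma_k(\Gamma_k+e_k^2)<\infty$. Now (6) gives the first claim. Summing over $K/2\le k\le K$ gives the second. ∎

*Proof of Theorem 3.* Assumption 6 implies $\mathcal C=\{q^*\}$. Take $\bar r=q^*$, so that $g_k\ge0$.

*Step 1: the tail bound.* For $\nu\in(0,1)$, apply Lemma 3 with $J=[\min I,q^*-\nu]$ and $\delta\le\nu$. By Lemma 1, ultimately $q_k\in I$ and $q_k\le Q(\theta_k)+\delta$. Then $W_k$ is bounded, and $W_k<q^*-3\nu$ implies $q_k\in J$.

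Lemma 4 with $z_k=-W_k$ and $a_k=ck^{-\max\{\beta,\gamma\}}$ shows that ultimately $W_k\ge q^*-4\nu$. Hence, ultimately,
$$q^*-6\nu\le q_k\le Q(\theta_k)+\nu\le q^*+\nu.$$
Since $\nu$ is arbitrary, this proves (8).

*Step 2: quadratic growth.* The implication from PL to quadratic growth is standard (cf. Karimi et al. 2016). We include a variational proof for the constrained case.

Given $y\in\Theta$, let $y'$ minimize $\sqrt{q^*-Q(\cdot)}+\frac{\sqrt\mu}{2}\|\cdot-y\|$ over $\Theta$. If $Q(y')<q^*$, first-order optimality gives $\chi(y')^2\le\mu(q^*-Q(y'))$, contrary to Assumption 6. So $y'\in\Theta^*$, and comparison with $y$ gives
$$\operatorname{dist}(y,\Theta^*)^2\le4(q^*-Q(y))/\mu.$$

Take $\rho=\rho_0$ and put
$$Y_k=q^*-Q_\rho(\theta_k)=q^*-Q(y_k)+\|y_k-\theta_k\|^2/(2\rho).$$
Applying the last bound at $y_k$ yields
$$0\le Y_k\le g_k,\qquad g_k^2\le\ell^2\operatorname{dist}(\theta_k,\Theta^*)^2\le CY_k.\tag{16}$$

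*Step 3: two recursions.* Write $\bar Y_k=EY_k$, $\bar g_k=Eg_k$ and $\bar e_k=Ee_k^2$. By (8) and boundedness of $g_k$, for every $\nu>0$,
$$Eg_k^2\le\nu\bar g_k+Ce^{-k^c}.\tag{17}$$
Fix $\nu=\min\{c_1/C_1,c_1/(2\Lambda f_+)\}$.

Assumption 6 and (6) give $g_k\le(\rho+1/\mu)\Gamma_k$. Also $0\le q^*-Q(y_k)\le g_k$. Thus (15) implies $m_k\ge2c_1g_k-C_1e_k^2-C_1g_k^2$. Taking expectations in (7) and using (17), we get
$$\bar Y_{k+1}\le\bar Y_k-c_1\gamma_k\bar g_k+C_1\gamma_k\bar e_k+C\gamma_k^2.\tag{18}$$

The $\mathcal F_k$-measurable condition for (14) fails with probability at most $Ce^{-k^c}$, and $|e_k|\le Ck$ always. Therefore
$$\bar e_{k+1}\le(1-f_-\beta_k)\bar e_k+f_+\beta_kEg_k^2+C\beta_k^2.\tag{19}$$

*Step 4: combining the recursions.* Let $U_k=\bar Y_k/\gamma_k+\Lambda\bar e_k/\beta_k$. Both $\beta_k/\beta_{k+1}$ and $\gamma_k/\gamma_{k+1}$ are at most $1+1/k$. Hence (17)–(19) give
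$$\frac{k}{k+1}U_{k+1}\le U_k-\frac{c_1}{2}\bar g_k-\frac{\Lambda f_-}{2}\bar e_k+C\sigma_k.$$
Put $a_k=\min\{c_1\gamma_k,f_-\beta_k\}/8$, so that $2/k\le a_k\le1$ for large $k$. Since $\bar Y_k\le\bar g_k$, we have $2a_kU_k\le(c_1\bar g_k+\Lambda f_-\bar e_k)/4$. It follows that, for large $k$,
$$U_{k+1}\le(1-a_k)U_k-c_1\bar g_k/4+C\sigma_k.\tag{20}$$
Summing (20) proves (10).

We next use a form of Chung's lemma. If $z_{k+1}\le(1-b_k)z_k+Cb_kk^\zeta$ for large $k$, where $2/k\le b_k\le1$ and $\zeta\ge-1$, then $z_k\le Mk^\zeta$ for some $M$. Indeed, for $M\ge2C$, the bound at $k$ implies
$$z_{k+1}\le M(1-b_k/2)k^\zeta\le M(k+1)^\zeta.$$
Applied to (20), this gives $U_k=O(k^{|\beta-\gamma|})$. There are two cases.

- If $\beta\le\gamma$, then $\bar Y_k\le\gamma_kU_k=O(\sigma_k)$. By (16), (19) and Chung's lemma, $\bar e_k=O(\sigma_k)$.
- If $\beta>\gamma$, then $\bar e_k\le\beta_kU_k/\Lambda=O(\sigma_k)$. By (18), the bound $\bar Y_k\le\bar g_k$ and Chung's lemma, $\bar Y_k=O(\sigma_k)$.

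In both cases, (16) gives (9). ∎

## Appendix B. Supplements for Section 5

*Proof of Theorem 4.* Let $d_\theta(s)$ be the probability of visiting $s$. It is a polynomial in $\theta$ and is bounded below on $\Theta$ by some $d_{\min}>0$. The function $F(r;\theta)$ is the mixture of the terminal reward distributions with weights $d_\theta(s)$. Assumptions 1 and 2 follow, and Assumption 3 holds with $B=T/p$.

Fix $\theta$ and put $r=Q(\theta)$. Let $H_s^\theta(a)$ be the probability that $R\le r$ after taking action $a$ in state $s$ and then following $\theta$. By (1), $\partial F(r;\theta)/\partial\theta_{s,a}=d_\theta(s)H^\theta_s(a)$.

Let $\pi$ be a history-dependent policy with action distributions $\pi_t$. Telescoping the conditional probabilities gives the performance-difference identity of Kakade and Langford (2002):
$$P_\pi(R\le r)-\alpha=E_\pi\sum_{t<T}\langle\pi_t-\theta_{s_t},H^\theta_{s_t}\rangle.\tag{21}$$

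Suppose $\theta$ is stationary. By (2) and $d_\theta(s)>0$, each $\theta_s$ minimizes $\langle\cdot,H_s^\theta\rangle$ over distributions with entries at least $p$. If $\pi$ also respects this lower bound, every term in (21) is nonnegative. Thus the $\alpha$-quantile under $\pi$ is at most $Q(\theta)$. This proves both $\Theta_0=\Theta^*$ and the claim about history-dependent policies.

It remains to verify Assumption 6. Fix $\theta^*\in\Theta^*$ and consider the affine function
$$A(\theta)=\sum_{s\text{ nonterminal}}\langle\theta_s-\theta_s^*,H_s^{\theta^*}\rangle.$$
Its terms are nonnegative on $\Theta$. Identity (21), based at $\theta^*$, gives
$$d_{\min}A(\theta)\le F(q^*;\theta)-\alpha\le A(\theta).$$
So the zero set of $A$ is $\Theta^*$. Writing $\theta$ as a convex combination of the vertices of $\Theta$ shows that $A(\theta)\ge c\operatorname{dist}(\theta,\Theta^*)$. Since $F(q^*;\theta)-\alpha\le f_+(q^*-Q(\theta))$, there is $c'>0$ with
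$$q^*-Q(\theta)\ge c'\operatorname{dist}(\theta,\Theta^*).$$

Put $d=\operatorname{dist}(\theta,\Theta^*)$. Uniform continuity of $\nabla Q$ gives $q^*-Q(\theta)\le\chi(\theta)d+o(d)$, uniformly in $\theta$. Hence $\chi(\theta)\ge c'/2$ whenever $0<d<d_1$, for some $d_1>0$. On the compact set where $d\ge d_1$, the function $\chi$ is positive and lower semicontinuous. So $\chi$ is bounded away from zero outside $\Theta^*$. As $q^*-Q$ is bounded, Assumption 6 holds. Theorems 1 and 3 give the remaining claims. ∎

*Proof of Corollary 1.* Since $R$ takes finitely many values, some policy $\pi^\circ$ attains $q^\circ$, and $P_{\pi^\circ}(R<q^\circ)<\alpha$. Define $\delta_0$ by $3\delta_0=\alpha-P_{\pi^\circ}(R<q^\circ)$.

After unreachable states are deleted, the problem with return $R+Z$ satisfies Assumption 7. Denote its objective at level $\alpha-\delta$ by $\tilde Q$.

Let $\pi'$ follow $\pi^\circ$, except that at each step it acts uniformly with probability $|\mathcal A|p$. The two trajectory laws differ by at most $T|\mathcal A|p\le\delta$ in total variation. Hence
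$$P_{\pi'}(R+Z\le q^\circ-\Delta/4)\le P_{\pi^\circ}(R<q^\circ)+2\delta<\alpha-\delta.$$
By Theorem 4, $\max\tilde Q>q^\circ-\Delta/4$, and w.p.1 $\tilde Q(\theta_k)>q^\circ-\Delta/2$ for all large $k$.

The event $R<q^\circ$ implies $R\le q^\circ-\Delta$. So, for every such $k$,
$$P_{\theta_k}(R<q^\circ)\le P_{\theta_k}(R+Z\le q^\circ-\Delta/2)+P(Z>\Delta/2)<\alpha.$$
The $\alpha$-quantile of $R$ under $\theta_k$ is therefore at least $q^\circ$, and so it equals $q^\circ$. Under Assumption 5, (8) shows that the failure probabilities are summable. ∎
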